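# Measurement Times Fixed in Advance for a Brownian Motion: Exact Loss for Identical Sensors and Bounded Loss for Different Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best instants for $n$ noisy measurements of a scalar Brownian motion on a finite interval depend on the diffusion coefficient, the prior variance and the sensor variances. This article studies how much is lost when the instants are chosen without knowing these quantities. The criterion is the mean variance of the Kalman filter, which is run with the true parameters. For identical sensors and a prior no more precise than one measurement, the best fixed timetable is found for every $n$. Its worst-case ratio to the optimum is a number $\rho_n$ tending to $1.544\ldots$, whereas regular sampling from time $0$ has ratio exactly $1+\frac12+\dots+\frac1n$ for $n\ge2$. For all sufficiently large $n$, the ratio $\rho_n$ holds for every prior. For arbitrary sensors and priors, a schedule that uses only the ranking of the sensors has ratio at most $7/2$, and no such schedule has ratio below $2$.

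## I. Introduction

When only a few measurements of an evolving quantity are available, their timing matters. Aksenov, Amblard, Michel and Jutten [1] computed the optimal instants for one or two measurements of a Brownian motion. In their experiments, the optimum lowers the cost of regular sampling by up to $86\%$. Their instants, however, depend on every parameter of the model, and a recorder often has to be programmed before these parameters are known. One may then ask how much of the gain requires knowing them, and how much a single well-chosen timetable already achieves.

### A. Previous work

The model comes from [1], [2]. A steady-state problem with several sensors is treated in [3]. It is shown in [1] that a short duration or a poor prior pushes measurements to time $0$. For one measurement, [1] also states a lower bound on the cost, and observes numerically that the better of the instants $0$ and $T/2$ is nearly optimal. That observation is the starting point here.

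For noiseless samples, equal spacing is the best deterministic schedule [4]. Long-run policies for buying noisy samples of a random walk are studied in [5], and numerical scheduling methods for more general filters in [6], [7]. These works optimize for a given model.

Comparing a design with the locally optimal one, in the worst case over the parameters, is the standardized maximin approach to experimental design [8]. Robust sampling designs for stationary processes are computed numerically in [9]. Explicit prediction designs for Brownian motion without measurement noise are given in [10]. To my knowledge, no parameter-free guarantee has been proved for the problem of [1].

### B. Contributions of the paper

The lower bound of [1] is strengthened and extended to any number of sensors (Theorem 1).

For identical sensors and a prior no more precise than one measurement, the worst-case loss of every timetable with nondecreasing gaps is computed exactly (Theorem 2). The best of all timetables is then identified (Theorem 3). The restriction on the prior is removed for sufficiently large $n$ (Theorem 4). In these settings, optimizing the instants can gain at most a fraction $1-1/\rho_n$ over one fixed timetable. This fraction tends to about $35\%$, and no fixed timetable allows a smaller one.

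For sensors of different quality and any prior, knowing the ranking of the sensors is enough to come within a factor $7/2$ of the optimum (Theorem 5).

Section II defines the model, and Section III gives bounds on the cost. Identical sensors are treated in Section IV and different sensors in Section V. Theorem 4 is proved in the Appendix.

## II. Model Description and Optimization Objective

### A. The model

A real Brownian motion with diffusion coefficient $\sigma^2$ runs on $[0,T]$. Its initial value is Gaussian with variance $v_0$. Each of $n$ sensors is used once, and sensor $k$ adds an independent Gaussian error of variance $v_k$. All parameters are positive and finite unless stated otherwise.

The variance $v(t)$ of the Kalman filter grows with slope $\sigma^2$ between measurements. A measurement by sensor $k$ increases $1/v(t)$ by $1/v_k$. The cost and the mean variance are
$$J=\int_0^T v(t)\,dt,\qquad M=J/T .$$
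Their minima over all instants and all orders of the sensors are denoted $J^*$ and $M^*$.

Rescaling time gives $\sigma^2=1$, which is assumed from now on. Multiplying $T$ and all the $v_k$ by one constant then multiplies $M$ and $M^*$ by that constant.

### B. Notation

Let $0=t_0\le t_1\le\dots\le t_n\le t_{n+1}=T$ be the instants in chronological order, and let $x_k=t_{k+1}-t_k$. Let $b_k$ be the variance just after the $k$-th measurement, with $b_0=v_0$, and let $a_k=b_k+x_k$. The mean variance on the $k$-th interval is $s_k=(a_k+b_k)/2$. Hence
$$J=\sum_{k=0}^n x_ks_k,\qquad s_k^2=a_kb_k+\frac{x_k^2}4. \tag{1}$$
Also write
$$\bar v=\Big(\sum_{k=0}^n \frac1{v_k}\Big)^{-1},\qquad \bar x=\frac{T}{n+1}.$$

### C. The loss of a timetable

A *timetable* is a list $0\le\tau_1\le\dots\le\tau_n\le1$, used as $t_k=\tau_kT$. Only the instants are fixed in advance. The filter still uses the true parameters.

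**Definition 1.** Suppose $v_1=\dots=v_n=V$. The *loss* $\Lambda(\tau)$ is the supremum of $J/J^*$ over all $T$, $V$ and $v_0\ge V$. The supremum over all $T$, $V$ and $v_0$ is denoted $\Lambda_{\rm all}(\tau)$.

When $\tau_1=0$, set $\tau_{n+1}=1$, $\Delta_k=\tau_{k+1}-\tau_k$, and
$$A=n\sum_{k=1}^n\frac{\Delta_k}{k},\qquad B=(n+1)\sum_{k=1}^n\Delta_k^2. \tag{2}$$
The number $A$ is small when the measurements come early. The number $B$ is small when they are evenly spread.

## III. Bounds on the Cost Function

### A. Lower bounds

For $n=1$, the bound stated in [1, Sec. III-C] is $M^2>T\bar v$. It is the middle term of the following inequality.

**Theorem 1.** *For any sensors, any prior and any schedule,*
$$M^2\ \ge\ \bar v^2+T\bar v+\frac{\bar x^2}{4}. \tag{3}$$

*Proof.* Suppose first that $a_n>\bar v+T$. Then $v(t)\ge a_n-(T-t)>\bar v+t$ for all $t$. Hence $M\ge\bar v+T/2$, which implies (3).

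Suppose now that $a_n\le\bar v+T$. Put $g_k=\sqrt{a_kb_k}$ and $G=\frac1T\sum_kx_kg_k$. Summing the increments of $1/v(t)$ gives
$$\frac1{\bar v}-\frac1{a_n}=\sum_{k=0}^n\Big(\frac1{b_k}-\frac1{a_k}\Big)=\sum_{k=0}^n\frac{x_k}{g_k^2}\ \ge\ \frac T{G^2},$$
where the last step is Jensen's inequality. The left side is at most $T/(\bar v(\bar v+T))$, so $G^2\ge\bar v^2+T\bar v$.

By (1), $x_ks_k$ is the length of the plane vector $(x_kg_k,\,x_k^2/2)$. The triangle inequality gives
$$J^2\ge T^2G^2+\Big(\tfrac12\sum_kx_k^2\Big)^2 .$$
Since $\sum_kx_k^2\ge T\bar x$, (3) follows. ∎

The next bound remains useful when some of the variances are very small.

**Lemma 1.** *For $\lambda>0$, let $\Phi(v)=\frac12(\lambda-v)_+^2$ and $\gamma(v)=\min\big(\frac{4\lambda^3}{27v},\frac{\lambda^2}2\big)$. Every schedule satisfies*
$$J\ \ge\ \lambda T-\Phi(v_0)-\sum_{k=1}^n\gamma(v_k)\ \ge\ \lambda T-\sum_{k=0}^n\gamma(v_k). \tag{4}$$

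*Proof.* Between measurements, $\frac{d}{dt}\Phi(v(t))=-(\lambda-v(t))_+\le v(t)-\lambda$. Therefore
$$J-\lambda T\ \ge\ \Phi(a_n)-\Phi(v_0)-\sum_{k=1}^n\big(\Phi(b_k)-\Phi(a_{k-1})\big).$$
As a function of $1/v$, $\Phi$ takes values in $[0,\lambda^2/2]$ and vanishes near $0$. Its derivative is $v^2(\lambda-v)_+\le4\lambda^3/27$. Thus sensor $k$ raises $\Phi$ by at most $\gamma(v_k)$, and $\Phi(v_0)\le\gamma(v_0)$. ∎

### B. An upper bound

**Lemma 2.** *Let $v_1=\dots=v_n=V$ and $0<v_0\le\infty$. Suppose that $\tau_1=0$ and $\Delta_1\le\dots\le\Delta_n$. Then*
$$M\ \le\ (A-1)\bar v+h\Big(T\sum_k\Delta_k^2\Big),\qquad h(X)=\sqrt{\bar v^2+VX+X^2/4}. \tag{5}$$
*The function $h$ is increasing and concave on $[0,\infty)$.*

*Proof.* By scaling, take $V=1$. Then $b_{k+1}=a_k/(1+a_k)<1$. Let $u_k=1/(k+1/v_0)$, so that $u_{k+1}=u_k/(1+u_k)$ and $\bar v\le u_k\le b_k$. Define
$$I_k=a_kb_k-x_k=b_k^2-x_k(1-b_k).$$
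Since $x_{k+1}\ge x_k$,
$$I_{k+1}\ \le\ b_{k+1}^2-x_k(1-b_{k+1})=\frac{a_k^2-x_k(1+a_k)}{(1+a_k)^2}=\frac{I_k}{(1+a_k)^2}. \tag{6}$$
As $b_1=u_1\le 1$, one has $I_1\le u_1^2$. Together with $a_k\ge u_k$, (6) gives $I_k\le u_k^2$ for all $k$. By (1),
$$s_k\le\sqrt{u_k^2+x_k+x_k^2/4}\ \le\ u_k-\bar v+h(x_k).$$

The function $h(X)=\sqrt{(1+X/2)^2-(1-\bar v^2)}$ is concave because $\bar v\le1$. Moreover $u_k\le n\bar v/k$, so $\sum_k\Delta_ku_k\le A\bar v$. Averaging the bound on $s_k$ with weights $\Delta_k$ and applying Jensen's inequality gives (5). ∎

## IV. The Best Timetable for Identical Sensors

### A. Overview of the results

Two limits constrain a timetable. If the process barely moves and the prior is poor, all measurements should be made at once. If the sensors and the prior are nearly exact, the measurements should be equally spaced. For nondecreasing gaps, no intermediate situation is worse than both limits.

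**Theorem 2.** *If $\tau_1>0$, then $\Lambda(\tau)=\infty$. If $\tau_1=0$, then $\Lambda(\tau)\ge\max(A,B)$, with equality whenever $\Delta_1\le\dots\le\Delta_n$.*

**Corollary 1.** *For $n\ge2$, the regular timetable $\tau_k=(k-1)/n$ has loss exactly $H_n=1+\frac12+\dots+\frac1n$.*

Indeed, it has $A=H_n\ge(n+1)/n=B$. The regular timetable $\tau_k=k/(n+1)$, which is the reference in [1], has infinite loss. The relative gain of the optimum over it tends to $100\%$ as $v_0$ grows.

For $0\le\alpha\le n-1$, consider the timetable with $\tau_1=0$ and gaps
$$\Delta_k(\alpha)=\frac1Z\Big(1-\frac\alpha k\Big)_+,\qquad Z=\sum_{k=1}^n\Big(1-\frac\alpha k\Big)_+. \tag{7}$$
It makes $\lfloor\alpha\rfloor+1$ measurements at time $0$ and spreads the others with growing gaps. Write $A(\alpha)$ and $B(\alpha)$ for its values of (2).

**Theorem 3.** *Let $n\ge2$. There is an $\alpha_n$ with $A(\alpha_n)=B(\alpha_n)$. The corresponding timetable $\tau^{(n)}$ is the unique minimizer of $\Lambda$ among all timetables, and its loss is $\rho_n=A(\alpha_n)$. As $n\to\infty$,*
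$$\rho_n\to\rho_\infty=\frac{\xi-1-\ln\xi}{1-\xi+\xi\ln\xi}\approx1.5445,$$
*where $\xi\approx0.2669$ solves*
$$(\xi-1-\ln\xi)(1-\xi+\xi\ln\xi)=1-\xi^2+2\xi\ln\xi. \tag{8}$$
*Moreover, $\alpha_n>n/4$ for all large $n$.*

For $n=1$, Theorem 2 gives the best loss $\rho_1=2$, at $\tau_1=0$. For $n=2$, the best timetable is $(0,\frac12)$ and $\rho_2=\frac32$. For $n=3$, it is approximately $(0,\,0.163,\,0.545)$, and $\rho_3=(101-\sqrt{793})/48\approx1.5175$.

**Theorem 4.** *There is an $n_0$ such that $\Lambda_{\rm all}(\tau^{(n)})=\rho_n$ for every $n\ge n_0$.*

Since $\Lambda_{\rm all}\ge\Lambda$, the timetable $\tau^{(n)}$ is then also the unique minimizer of $\Lambda_{\rm all}$.

### B. Proof of Theorem 2

If $\tau_1>0$, let $v_0\to\infty$. Then $J\ge v_0\tau_1T$ is unbounded, while $J^*$ stays bounded.

Let $\tau_1=0$. As $v_0\to\infty$ and $T\to0$ with $V$ fixed, $M\to V\sum_k\Delta_k/k$ and $M^*\to V/n$. Hence $\Lambda\ge A$. As $v_0=V\to0$ with $T$ fixed, $M\to\frac T2\sum_k\Delta_k^2$ and $M^*\to\bar x/2$. Hence $\Lambda\ge B$.

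Now suppose that the gaps are nondecreasing, and put $\rho=\max(A,B)\ge1$. Lemma 2 and $h(0)=\bar v$ give
$$M\ \le\ (\rho-1)h(0)+h(\rho\bar x)\ \le\ \rho\,h(\bar x),$$
where the second step is the concavity of $h$. The assumption $v_0\ge V$ means that $V\le(n+1)\bar v$, that is, $V\bar x\le T\bar v$. So $h(\bar x)\le M^*$ by Theorem 1, and $M\le\rho M^*$. ∎

### C. Proof of Theorem 3

At $\alpha=0$, one has $A=H_n\ge B$. At $\alpha=n-1$, one has $A=1<B$. By continuity, $\alpha_n$ exists.

Fix any $\alpha$ and let $\Delta=\Delta(\alpha)$. Let $\Delta'$ be another probability vector, with values $A'$ and $B'$. One has $Z\Delta_k+\alpha/k\ge1$, with equality whenever $\Delta_k>0$. Hence $\sum_k(Z\Delta_k+\alpha/k)(\Delta_k'-\Delta_k)\ge0$, which can be rewritten as
$$\frac{Z}{2(n+1)}\big(B'-B(\alpha)\big)+\frac\alpha n\big(A'-A(\alpha)\big)\ \ge\ \frac Z2\sum_k(\Delta'_k-\Delta_k)^2. \tag{9}$$
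So $\Delta'\ne\Delta$ forces $A'>A(\alpha)$ or $B'>B(\alpha)$. The gaps (7) are nondecreasing. Taking $\alpha=\alpha_n$ and applying Theorem 2 proves optimality and uniqueness.

The same argument shows that $\rho_n$ lies between $A(\alpha)$ and $B(\alpha)$ for every $\alpha$. For $\alpha=\xi n$ with $\xi\in(0,1)$ fixed, convergence of Riemann sums gives
$$A\to A_\infty(\xi)=\frac{\xi-1-\ln\xi}{1-\xi+\xi\ln\xi},\qquad B\to B_\infty(\xi)=\frac{1-\xi^2+2\xi\ln\xi}{(1-\xi+\xi\ln\xi)^2}.$$
The pair $(A_\infty,B_\infty)$ is approximately $(1.54509,\,1.54371)$ at $\xi=0.2666$, and $(1.54434,\,1.54475)$ at $\xi=0.267$. So (8) has a root between these two points. At that root the two limits coincide, and $\rho_n$ converges to their common value.

Finally, for $\alpha<\alpha'$, the ratio $\Delta_k(\alpha')/\Delta_k(\alpha)$ is nondecreasing in $k>\alpha$. Hence $A(\alpha)$ is nonincreasing in $\alpha$. Since $A_\infty(1/4)>1.57>\rho_\infty$, it follows that $\alpha_n>n/4$ for large $n$. ∎

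## V. Sensors of Different Quality

### A. Overview of the result

Number the sensors so that $v_1\le\dots\le v_n$. A *ranking schedule* activates sensor $k$ at time $\tau_kT$, where the numbers $\tau_k\in[0,1]$ do not depend on the parameters and need not be ordered.

In the *dyadic schedule*, sensors $1,4,7,\dots$ are activated at time $0$. The remaining sensors $2,3,5,6,8,\dots$ receive in turn the fractions
$$\tfrac12,\ \ \tfrac14,\tfrac34,\ \ \tfrac18,\tfrac38,\tfrac58,\tfrac78,\ \ \tfrac1{16},\dots$$
Keeping every initial segment of a sequence well spread is a classical idea; see [11].

**Theorem 5.** *For every $n$ and all values of the parameters, the dyadic schedule satisfies $J\le\frac72J^*$. For every $n$ and every ranking schedule, the supremum of $J/J^*$ is at least $2$.*

### B. Strategy of proof

The prior is treated as a sensor number $0$, used at time $0$ with no earlier information. For fixed instants, $M$ is a convex and nonincreasing function of the vector of precisions $(1/v_0,\dots,1/v_n)$. Indeed, $v(t)$ is a diagonal entry of the inverse of a posterior precision matrix, and that matrix is affine and nondecreasing in this vector. This convexity is standard in sensor selection [12].

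The vector of precisions will be bounded below by a convex combination of simpler vectors. In each of them, the $m$ best sensors are identical and the others are absent, so Lemma 2 applies. The lower bounds of Section III show that enough precision is available to form the combination.

### C. The $m$ best sensors

Sort the $n+1$ precisions as $q_1\ge\dots\ge q_{n+1}$, keeping the order of sensors $1,\dots,n$, and set $q_{n+2}=0$. Let $E_m$ be the set of the first $m$ sensors in this list. It equals $\{1,\dots,m\}$ or $\{0,\dots,m-1\}$.

**Lemma 3.** *In the dyadic schedule, the instants of $E_m$ form an $m$-point timetable that starts at $0$ and has nondecreasing gaps. It satisfies $A\le2$ and $\sum_k\Delta_k^2\le2/m$.*

*Proof.* Let $l\in\{m-1,m\}$ be the number of elements of $E_m$ other than $0$. Then $j=\lfloor2l/3\rfloor$ instants are positive, and $m-j\ge m/3$ instants are zero. The positive instants halve dyadic intervals from left to right, so the gaps are nondecreasing.

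By Chebyshev's sum inequality, $A$ is at most the average of $m/k$ over $m-j\le k\le m$. By convexity, this average is at most $\frac12(3+1)=2$.

Write $j+1=2^i(1+f)$ with $i$ an integer and $0\le f<1$. Then
$$(j+1)\sum_k\Delta_k^2=(1+f)(1-f/2)\le\tfrac98 .$$
Since $j+1\ge(2m-1)/3$, this gives $\sum_k\Delta_k^2\le2/m$ for $m\ge4$. For $m\le2$, the sum is at most $1$. For $m=3$, it is at most $\frac12$. ∎

### D. Proof of Theorem 5

Scale so that $M^*=1$. Put $K=\frac72$ and $\mu=T/K$. For $m>\mu$, define
$$\psi_m=\frac{K\,(m-\mu^2/m)}{2(1+\mu)} .$$
Give every sensor of $E_m$ the variance $\psi_m$, and remove all the others. With $\beta=\psi_m/m$, Lemmas 2 and 3 bound the mean variance of this configuration by
$$\beta+\sqrt{\beta^2+2T\beta+T^2/m^2}.$$
This equals $K$, because $2(K+T)\beta=K^2-T^2/m^2$ and $\beta\le K$.

Let $w_m=(q_m-q_{m+1})\psi_m$ for $\mu<m\le n+1$, and let $W=\sum_mw_m$. The true vector of precisions dominates
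$$\sum_{m>\mu}(q_m-q_{m+1})\mathbf 1_{E_m}=\sum_{m>\mu}w_m\,\psi_m^{-1}\mathbf 1_{E_m}.$$
If $W\ge1$, it also dominates the convex combination with weights $w_m/W$, and then $M\le K$. It remains to prove that $W\ge1$.

*Case $\mu\le\frac34$.* Here $\psi_m\ge\frac K2(1-\mu)m$ for all $m\ge1$. Hence
$$W\ge\tfrac74(1-\mu)P,\qquad P=\sum_mq_m=1/\bar v .$$
Theorem 1 gives $P\ge1$ and $P\ge T=\frac72\mu$. The first bound gives $W\ge1$ when $\mu\le\frac37$. For $\frac37\le\mu\le\frac34$, the second gives
$$W\ge\tfrac{49}8\mu(1-\mu)\ge\tfrac{147}{128}>1 .$$

*Case $\mu\ge\frac34$.* Put $\omega_m=(m-\mu)_+-(m-1-\mu)_+$ and $Q=\sum_m\omega_mq_m$. Then $0\le\omega_m\le1$ and $\sum_m(1-\omega_m)\le\mu$. Since $m-\mu^2/m\ge m-\mu$ for $m>\mu$, summation by parts gives
$$W\ge\frac{7Q}{4(1+\mu)} .$$
Apply (4) to an optimal schedule. Bounding each minimum by its convex combination with weight $\omega_m$ gives
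$$(\lambda-1)T\le\tfrac4{27}\lambda^3Q+\tfrac12\lambda^2\mu .$$
With $\lambda=\frac53$, this yields $Q\ge\frac{729}{500}\cdot\frac{17}{18}\,\mu>\frac43\mu$. Hence $W\ge\frac{7\mu}{3(1+\mu)}\ge1$, and the upper bound is proved.

For the lower bound, consider any ranking schedule. If $\tau_1>0$, fix $v_1$ and let $v_0=v_2=\dots=v_n\to\infty$. Then $J\to\infty$, while $J^*$ stays bounded. If $\tau_1=0$, let $v_0=v_1\to0$ and $v_2,\dots,v_n\to\infty$. Then $J\to T^2/2$, whereas using sensor $1$ at time $T/2$ costs $T^2/4$ in the limit. ∎

## VI. Conclusion and Perspectives

The optimal instants of [1] change regime with the parameters, but a fixed timetable can serve all regimes at a bounded price. It does so by spending a fraction of the measurements at time $0$ and spreading the rest. For identical sensors, the smallest price is exactly $\rho_n$. This is proved for every $n$ when $v_0\ge V$, and for every prior when $n$ is large. Regular sampling from time $0$ pays a factor that grows like $\ln n$.

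Two questions remain open. The threshold $n_0$ of Theorem 4 is not explicit, and it is not proved here that small values of $n$ obey the same formula when $v_0<V$. For ranking schedules, the best constant is only located between $2$ and $7/2$. Schedules that learn the parameters from the first measurements are outside the scope of the lower bounds on the loss, and are a natural next subject.

## Appendix: Proof of Theorem 4

Only the inequality $M\le\rho_nM^*$ has to be proved. Suppose that it fails for infinitely many $n$. For each such $n$, choose parameters with $V=1$ and $M>\rho M^*$, where $\rho=\rho_n$. By Theorem 3, one may assume that $1.53\le\rho\le1.55$ and that $j>n/4$ measurements are made at time $0$.

Let $p_0=1/v_0$, and let $c=b_j$ be the variance after these $j$ measurements. Then
$$c\le\frac1{p_0+n/4},\qquad c\le v_0,\qquad c\le4\bar v .$$
Let $L\le M^*$ be the square root of the right side of (3). The notation $u_k$, $I_k$, $h$ is that of Lemma 2.

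**Step 1: $\bar v<T/3$ and $M>1.02\,c$.**

The map $a\mapsto a/(1+a)$ is increasing and $1$-Lipschitz. By induction, $v(t)\le u_k+t$ on the $k$-th interval, so $M\le\rho\bar v+T/2$. Since $M>\rho L$,
$$L-\bar v<\frac T{2\rho}<\frac T3. \tag{10}$$
Together with $L^2\ge\bar v^2+T\bar v$, this gives $\bar v<T/3$, and then $L>2\bar v$.

Suppose that $M\le1.02\,c$. Then $1.02\,c>2\rho\bar v$, so $c>3\bar v$. This forces $p_0<n/8$, and hence $\bar x\le\frac98T\bar v$. Expanding and using (10),
$$\big(\rho L-(\rho-1)\bar v\big)^2-h(\rho\bar x)^2=\rho\big[\rho T\bar v-\bar x-2(\rho-1)\bar v(L-\bar v)\big]\ \ge\ \rho T\bar v\Big(\rho+\frac1\rho-\frac{17}8\Big)>0 .$$
Lemma 2 then gives $M\le(\rho-1)\bar v+h(\rho\bar x)\le\rho L$, a contradiction.

**Step 2: a second upper bound.**

Put $b_{n+1}=a_n/(1+a_n)$. For $j\le k\le n$, direct calculation gives
$$b_k-b_{k+1}=\frac{I_k}{1+a_k},\qquad \frac{1-b_k}{1-b_{k+1}}=1-I_k. \tag{11}$$
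Use $I_k\le-\ln(1-I_k)$ and sum over $k$. This gives
$$\sum_{k=j}^na_kb_k\le T+\delta,\qquad \delta=-\ln(1-c)-\ln(1+a_n).$$
Let $S=\sum_kx_k^2=\rho\bar xT$. By (1) and the Cauchy–Schwarz inequality, $J^2\le S(T+\delta+S/4)$. Since $M>\rho M^*$, it follows that
$$\rho\Big(\frac{(M^*)^2}{\bar x}-\frac{\bar x}4\Big)<1+\frac\delta T. \tag{12}$$
After passing to a subsequence, $z=nT$ either tends to infinity or stays bounded.

**Step 3: the case $z\to\infty$.**

Since $c\le4/n$, one has $\delta\le-\ln(1-4/n)$. So the right side of (12) is at most $1+o(1)$.

Along an optimal schedule, the variance is at least $4/n$ at some instant $t'\le20/n$, possibly just before a measurement. Otherwise every measurement in $[0,20/n]$ would lower it by less than $16/n^2$. The variance would then be at least $20/n-16/n$ at time $20/n$, which is absurd.

Apply Theorem 1 on $[t',T]$. There are at most $n$ measurements there, and the total precision, including the initial one, is at most $5n/4$. With $\eta=t'/T\le20/z$, this gives
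$$(M^*)^2\ \ge\ \tfrac45(1-\eta)^3\,\bar x+\tfrac14(1-4\eta)\,\bar x^2 .$$
As $\eta\to0$ and $\eta\bar x\le20/n^2$, the left side of (12) is at least $\frac45\rho-o(1)$. This is a contradiction, since $\frac45\rho>1.2$.

**Step 4: the case of bounded $z$.**

Now $T\to0$. By Step 1, $c<4T/3$, and $a_n\le c+T$. Put
$$r=\frac{M^*}T,\qquad g=\frac{a_n-c}T\le1,\qquad y=\frac{(\frac32M^*-c)_+}T .$$
Then $\delta/T=-g+o(1)$, and (12) gives
$$\rho zr^2\le1-g+o(1). \tag{13}$$

Apply the first inequality of (4) to an optimal schedule, with $\lambda=\frac32M^*$. It gives $n(M^*)^3\ge M^*T-(\lambda-v_0)_+^2$. Since $(\lambda-v_0)_+$ is at most both $\lambda$ and $yT$,
$$zr^2\ \ge\ 1-\tfrac32y\ \ge\ 1-\tfrac94r. \tag{14}$$
In particular, $r$ is bounded away from $0$. By Step 1, so is $(M-c)/T$.

By (6), once $I_k\le0$, all later $I_k$ are nonpositive. By (11), the sequence $b_j,\dots,b_n$ therefore first decreases and then increases, either phase being possibly empty. Hence $b_k\le\max(c,a_n)$ for $j\le k\le n$. Also $x_k\le\sqrt S=o(T)$. Consequently,
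$$v(t)\le c+\min(t,\,g_+T)+o(T)$$
uniformly in $t$. Integrating, and using $M>\max(c,\frac32M^*)$,
$$y\ \le\ \frac{M-c}T\ \le\ g_+-\frac{g_+^2}2+o(1).$$
Since $(M-c)/T$ is bounded away from $0$, it follows that $g>0$ for large $n$.

Combining this with (13), (14) and $\rho\ge\frac32$ gives
$$\tfrac32\Big(1-\tfrac32\big(g-\tfrac12g^2\big)\Big)\le1-g+o(1),$$
that is, $\frac98g^2-\frac54g+\frac12\le o(1)$. This quadratic has minimum $\frac{11}{72}>0$, which is the final contradiction. ∎

## References

[1] A. Aksenov, P.-O. Amblard, O. Michel and C. Jutten, "Optimal measurement times for a small number of measures of a Brownian motion over a finite period," arXiv:1902.06126, 2019.

[2] A. Aksenov, P.-O. Amblard, O. Michel and C. Jutten, "Optimal measurement times for observing a Brownian motion over a finite period using a Kalman filter," *Proc. LVA/ICA*, 2017.

[3] A. Bourrier, P.-O. Amblard, O. Michel and C. Jutten, "Multimodal Kalman filtering," *Proc. IEEE ICASSP*, 2016.

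[4] M. Rabi, G. V. Moustakides and J. S. Baras, "Adaptive sampling for linear state estimation," arXiv:0904.4358, 2009.

[5] N. Immorlica, I. A. Kash and B. Lucier, "Buying data over time: approximately optimal strategies for dynamic data-driven decisions," arXiv:2101.07304, 2021.

[6] S. Pathiraja, C. Schillings and P. Wacker, "An optimal experimental design approach to sensor placement in continuous stochastic filtering," arXiv:2508.12288, 2025.

[7] H. Choe and S. Han, "Scalable sensor scheduling for continuous-discrete Kalman filtering via information-form surrogate dynamics," arXiv:2604.21302, 2026.

[8] H. Dette, "Designing experiments with respect to 'standardized' optimality criteria," *J. Roy. Statist. Soc. B*, vol. 59, 1997.

[9] Y. Rabhi and D. P. Wiens, "Robust sampling designs for a possibly misspecified stochastic process," *Statistica Sinica*, vol. 26, pp. 1525–1542, 2016.

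[10] H. Dette and R. Solinus, "Optimal sampling designs for spatio-temporal prediction," arXiv:2612.18430, 2026.

[11] N. G. de Bruijn and P. Erdős, "Sequences of points on a circle," *Indag. Math.*, vol. 11, 1949.

[12] S. Joshi and S. Boyd, "Sensor selection via convex optimization," *IEEE Trans. Signal Process.*, vol. 57, no. 2, 2009.
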